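# WEAK CONVERGENCE AND SPONTANEOUS SPLITTING OF TWIN RANDOM WALK METROPOLIS RUNS ON PRODUCT TARGETS

Claude

*Autonomous unpublished manuscript*

Two almost identical random walk Metropolis algorithms are supplied with the same random numbers. We ask whether they follow the same path in the diffusion limit. The target is an $n$-fold product of a positive $C^2$ density with Lipschitz score, and both runs start in stationarity.

We show that the runs separate as soon as one accept/reject decision differs. Their joint limit as $n\to\infty$ depends on the perturbation only through the time of that decision. It is a pair of Langevin diffusions whose noise correlation is the nonexplosion probability of a branching process.

If the log density also has a bounded continuous third derivative, a change of proposal scale leaves the limiting path unchanged exactly when its relative size is $o(1/n)$. The variances $l^2/(n-1)$ and $l^2/n$ lie at the threshold. They give paths which split at a finite positive random time, whose law we compute.

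*Key words and phrases.* Metropolis algorithm, weak convergence, common random numbers, noise sensitivity, branching process.

## 1. Introduction

A Markov chain Monte Carlo algorithm is a deterministic function of its random numbers, and two versions are often run from one seed in order to compare them. For the random walk Metropolis algorithm on a product target, Roberts, Gelman and Gilks (1997) proved that a single component converges weakly to a Langevin diffusion. They start the chains of all dimensions from one infinite sequence, use the proposal variance $l^2/(n-1)$, and remark that $l^2/n$ gives the same limit. That remark concerns laws. This paper asks whether it also holds for paths, and more generally what becomes of two runs that differ very slightly.

Let $f=e^{-V}$ be a probability density on $\mathbb R$. We assume throughout that

$$V\in C^2,\qquad |V''|\le L<\infty. \tag{A}$$

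Since $V(x-u)\le V(x)-uV'(x)+Lu^2/2$, we have $\mathbb E_f e^{uV'}\le e^{Lu^2/2}$. Hence $V'$ has all moments, and integration by parts gives $\mathbb E_fV''=\mathbb E_f(V')^2$. Fix $l>0$, let $\Phi$ be the standard normal distribution function, and put

$$I=\mathbb E_f(V')^2,\qquad J=\mathbb E_f(V'')^2,\qquad a=2\Phi(-l\sqrt I/2),\qquad h=l^2a.$$

Write $\alpha(x)=1\wedge e^x$ and $\alpha'(x)=e^x\mathbf 1_{\{x<0\}}$. If $\Delta\sim N(-l^2I/2,\,l^2I)$, then $\mathbb E\alpha(\Delta)=a$ and $\mathbb E\alpha'(\Delta)=a/2$.

A *run* of dimension $n$ and scale $\sigma$ uses standard normal variables $Z_{m,i}$ and uniform variables $\xi_m$, independent of each other and of the initial state. For $m\ge0$ and $i\le n$,

$$\begin{gathered}
\Delta_m=\sum_{i=1}^n\{V(X_{m,i})-V(X_{m,i}+\sigma Z_{m,i})\},\\
A_m=\mathbf 1\{\xi_m\le\alpha(\Delta_m)\},\qquad X_{m+1,i}=X_{m,i}+\sigma A_mZ_{m,i}.
\end{gathered}\tag{1.1}$$

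For each $n$, take a second run, marked by tildes, which uses the same $Z_{m,i}$. We call the runs *twins* if the following conditions hold as $n\to\infty$.

**(T1)** $\tilde n\ge n$, $\tilde n/n\to1$, $n\sigma^2\to l^2$ and $n\tilde\sigma^2\to l^2$.

**(T2)** The pairs $(X_{0,i},\tilde X_{0,i})$, $i\ge1$, are iid with both marginals $f$, and $\tilde X_{0,1}-X_{0,1}\to0$ in probability.

**(T3)** $\tilde\xi_m=\xi_m$ outside a deterministic set $\mathcal M_n$ of $o(n)$ steps. On $\mathcal M_n$, the $\tilde\xi_m$ are fresh independent uniforms.

Let $N_m$ be the number of $k<m$ with $A_k\ne\tilde A_k$, and let $\tau=\inf\{m:A_m\neq\tilde A_m\}$. Set

$$T_n=\tau/n,\qquad K^n_t=N_{[nt]}/n,\qquad U^n_t=X_{[nt],1},\qquad \tilde U^n_t=\tilde X_{[nt],1}.$$

To describe the limit, take a measurable $\rho:[0,\infty)\to[0,1]$. Let $\mathbb P_\rho$ be the law of the solution of

$$dU_t=\sqrt h\,dB_t-\tfrac h2V'(U_t)\,dt,\qquad d\tilde U_t=\sqrt h\,d\tilde B_t-\tfrac h2V'(\tilde U_t)\,dt, \tag{1.2}$$

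where $U_0=\tilde U_0\sim f$ and the Brownian motions satisfy $d\langle B,\tilde B\rangle_t=\rho(t)\,dt$. For $r\in[-1,1]$, let $\mathcal N_r$ be the bivariate normal law with marginals $N(-l^2I/2,l^2I)$ and correlation $r$. Define

$$R_t(\rho)=\frac1I\,\mathbb E_\rho[V'(U_t)V'(\tilde U_t)],\qquad \Psi(r)=\frac1a\int\alpha(x)\wedge\alpha(y)\,\mathcal N_r(dx,dy).$$

Here $R_t$ represents the correlation of the two log acceptance ratios, and $\Psi$ the fraction of accepted moves that are shared. The two are consistent when

$$\rho(t)=\Psi(R_t(\rho))\qquad\text{for all }t\ge0. \tag{1.3}$$

The function $\rho\equiv1$ solves (1.3) and gives $U=\tilde U$. There are other solutions.

**THEOREM 1.1.** *Assume* (A). *Equation* (1.3) *has exactly one solution $\rho_0$ with $\rho_0(t)<1$ for all $t>0$. It is continuous and strictly decreasing, with $\rho_0(0)=1$ and $\rho_0\ge\Psi(0)>0$. The solutions of* (1.3) *are precisely*

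$$\rho_T(t)=\rho_0((t-T)^+),\qquad 0\le T\le\infty.$$

*The function $d(t)=\mathbb E_{\rho_0}(U_t-\tilde U_t)^2$ satisfies $\inf_{t\ge s}d(t)>0$ for every $s>0$, and*

$$d(t)\sim\frac{l^2h^2J}{8\pi}\,t^2\qquad\text{as }t\downarrow0.$$

The main result says which solution the algorithm follows. The symbol $\Rightarrow$ denotes weak convergence, in the Skorokhod topology for processes.

**THEOREM 1.2.** *Assume* (A) *and* (T1)–(T3), *and suppose that $T_n\Rightarrow T$ in $[0,\infty]$, as always holds along a subsequence. Then*

$$(T_n,K^n,U^n,\tilde U^n)\Rightarrow(T,K,U,\tilde U),$$

*where $K_t=2a\int_0^t(1-\rho_T(s))\,ds$ and, given $T$, the pair $(U,\tilde U)$ has law $\mathbb P_{\rho_T}$.*

One differing decision moves each component by only $O(n^{-1/2})$. Nevertheless, it separates the limiting paths with no delay, and all other information about the perturbation is lost.

It remains to find $T$. When $V'''$ is bounded, put $D_t=U_t-U_0$ and $g_t=V'(U_t)+D_tV''(U_t)$. Let $(\Delta,\Gamma_t)$ be jointly normal, with $\Delta$ as above and

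$$\begin{gathered}
\mathbb E\Gamma_t=-l^2\left(I+\tfrac12\mathbb E[D_tV'''(U_t)]\right),\\
\operatorname{Var}\Gamma_t=l^2\,\mathbb Eg_t^2,\qquad \operatorname{Cov}(\Delta,\Gamma_t)=l^2\,\mathbb E[V'(U_t)g_t].
\end{gathered}$$

Define $\lambda(t)=\mathbb E[\alpha'(\Delta)|\Gamma_t|]$.

**THEOREM 1.3.** *Assume* (A), *and consider twins with the same initial sequence.*

(i) *Suppose that $V\in C^3$ with $V'''$ bounded, $\tilde n=n$, $\mathcal M_n=\emptyset$ and $n(\tilde\sigma/\sigma-1)\to\gamma\in[-\infty,\infty]$. Then $\inf_t\lambda(t)>0$ and, for $t>0$,*

$$\mathbb P(T_n>t)\to\exp\left\{-|\gamma|\int_0^t\lambda(s)\,ds\right\}.$$

(ii) *If $\tilde n>n$ and $f'\neq0$ almost everywhere, then $T_n\to0$ in probability.*

(iii) *Suppose that $\tilde n=n$, $\tilde\sigma=\sigma$ and $\mathcal M_n=\{[ns]\}$ for a fixed $s\geq 0$. Then, for $t>s$,*

$$\mathbb E(U^n_t-\tilde U^n_t)^2\to2\,\mathbb E[\alpha(\Delta)(1-\alpha(\Delta))]\;d(t-s)>0.$$

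Part (i) answers the opening question. Replacing the divisor $n-1$ by $n$ gives $\gamma=-1/2$, so $0<T<\infty$ almost surely. Since $\Gamma_0=\Delta-l^2I/2$, a normal integral gives $\lambda(0)=-l\,da/dl$. At the value of $l$ which maximizes $h$, this equals $2a$. The two versions therefore have initial splitting rate $a\approx0.234$.

By part (ii), consecutive dimensions give different limiting paths from the start. By part (iii), resampling a single uniform variable has an effect of order one on the output.

The closest earlier work is Papp and Sherlock (2025). For Gaussian targets they derive a limiting differential equation for two coupled chains. They find that, under common random numbers, the diagonal is an unstable rest point and the stable one lies at positive distance. The instability in the Gaussian case is thus theirs. A limiting equation started on the diagonal does not say whether the chains leave it, or when. Theorems 1.2 and 1.3 settle this, and Theorems 1.1 and 1.2 cover every density satisfying (A), including multimodal ones. Grazzi and Zanella (2025) bound from above the chance that a small error in the state changes a decision. Our argument needs a lower bound, valid from the first disagreement onward.

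Related phenomena are known as damage spreading [Stanley et al. (1987)], spontaneous stochasticity [Bernard, Gawędzki and Kupiainen (1998)] and noise sensitivity [Benjamini, Kalai and Schramm (1999)]. Selection among the solutions of a non-Lipschitz equation by small noise was studied by Bafico and Baldi (1982). Our passage to the mean-field limit follows the method of Sznitman (1991), which Jourdain, Lelièvre and Miasojedow (2015) applied to a single Metropolis chain.

## 2. Proof of Theorem 1.1

We first show that both maps in (1.3) have expansions with nonnegative coefficients.

**LEMMA 2.1.** *We have $\Psi(r)=\sum_{k\ge0}b_kr^k$, where $b_k\ge0$, $\sum b_k=1$ and $b_0,b_1>0$. As $r\uparrow1$,*

$$1-\Psi(r)\sim\frac l2\sqrt{I(1-r)/\pi}.$$

PROOF. For $(\Delta,\tilde\Delta)\sim\mathcal N_r$,

$$a\Psi(r)=\int_0^1\mathbb P\{\alpha(\Delta)\ge u,\ \alpha(\tilde\Delta)\ge u\}\,du.$$

By Mehler's formula, the integrand is a power series in $r$ whose coefficients are the squared Hermite coefficients of the indicator of a half-line. Those of orders $0$ and $1$ are positive. Since $\Psi(1)=1$, the first assertion follows.

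Write $(\Delta,\tilde\Delta)=(M+W,M-W)$, where $M$ and $W$ are independent and $W\sim N(0,l^2I(1-r)/2)$. Dominated convergence gives

$$2a(1-\Psi(r))=\mathbb E|\alpha(M+W)-\alpha(M-W)|\sim2\,\mathbb E|W|\;\mathbb E\alpha'(\Delta)=al\sqrt{I(1-r)/\pi}.\qquad\square$$

**LEMMA 2.2.** (i) *There are nonnegative $\nu_{t,k}$, not depending on $\rho$, such that*

$$R_t(\rho)=\nu_{t,0}+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<t}\nu_{t,k}(s)\prod_{j=1}^k\rho(s_j)\,ds. \tag{2.1}$$

*Their total mass is $1$, and $\nu_{t,0}<1$ for $t>0$.*

(ii) *The map $t\mapsto R_t(\rho)$ is continuous. If $\rho=1$ on $[0,T)$, then $R_t(\rho)=1$ for $t\le T$, and $R_t(\rho)=R_{t-T}(\rho(T+\cdot))$ for $t\ge T$.*

(iii) *Let $q(t)=\int_0^t(1-\rho(s))\,ds$. As $t\downarrow0$, uniformly in $\rho$,*

$$\mathbb E_\rho(U_t-\tilde U_t)^2=(2h+o(1))\,q(t),\qquad 1-R_t(\rho)=(hJ/I+o(1))\,q(t).$$

PROOF. (i) The equations (1.2) have unique strong solutions. Thus $V'(U_t)=F(U_0,B)$ and $V'(\tilde U_t)=F(U_0,\tilde B)$ for one functional $F$. Expand $F$ in iterated Itô integrals, with kernels $F_k(U_0;s)$. Repeated use of the Itô isometry gives (2.1) with $\nu_{t,k}=\mathbb EF_k^2/I$. Taking $\rho\equiv1$ gives the total mass. For $t>0$, the law of $U_t$ given $U_0$ has a positive density, and $V'$ is not constant. Hence $F$ is not a function of $U_0$ alone, and $\nu_{t,0}<1$.

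(ii) The processes $V'(U_t)$ and $V'(\tilde U_t)$ are continuous in $L^2$. If $\rho=1$ on $[0,T)$, then $U=\tilde U$ on $[0,T]$, and $U_T\sim f$.

(iii) The process $W=\sqrt h(B-\tilde B)$ is a Gaussian martingale independent of $U_0$. It satisfies $\mathbb EW_t^2=2hq(t)$ and $\|\sup_{s\le t}|W_s|\|_4\le C\|W_t\|_2$. Gronwall's inequality gives

$$|U_t-\tilde U_t-W_t|\le Ct\sup_{s\le t}|W_s|,\qquad t\le1,$$

which proves the first estimate.

Next write $V'(U_t)-V'(\tilde U_t)=\Theta_t(U_t-\tilde U_t)$, where $\Theta_t$ is the average of $V''$ between the two points. Then $\|\Theta_t-V''(U_0)\|_4\to0$. This is uniform in $\rho$, because the laws of $(U_0,U_t)$ and $(U_0,\tilde U_t)$ do not depend on $\rho$. Therefore

$$2I(1-R_t(\rho))=\mathbb E\big(V'(U_t)-V'(\tilde U_t)\big)^2=(J+o(1))\,\mathbb EW_t^2.\qquad\square$$

PROOF OF THEOREM 1.1. Write $\mathcal T\rho(t)=\Psi(R_t(\rho))$. By the two lemmas, $\mathcal T$ preserves order, and its fixed points are continuous and equal to $1$ at $0$. A delayed solution is again a solution. Moreover, uniformly in $\rho$ as $t\downarrow0$,

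$$1-\mathcal T\rho(t)=(\mu+o(1))\sqrt{q(t)},\qquad \mu^2=\frac{l^2hJ}{4\pi}. \tag{2.2}$$

Choose $t_1\in(0,8/\mu^2]$ such that the factor $\mu+o(1)$ is at least $\mu/2$ on $(0,t_1]$.

The iterates $\mathcal T^k0$ increase to a solution $\rho_0$, which lies below every solution. If $1-\rho(t)\ge\mu^2t/8$ on $[0,t_1]$, then (2.2) gives the same bound for $\mathcal T\rho$. By induction it holds for $\rho_0$, so $\rho_0<1$ on $(0,t_1]$. Also $\rho_0\ge\Psi(0)$, since $R_t\ge0$.

For uniqueness we use a sliding argument, in the manner of Berestycki and Nirenberg (1991). Suppose that two solutions satisfy $\rho<\bar\rho$ on some interval $(0,\varepsilon)$. Then $\rho<\bar\rho$ on $(0,\infty)$. Indeed, at a first positive time $t$ of equality, (2.1) would give $R_t(\rho)<R_t(\bar\rho)$. This is impossible because $\Psi$ is strictly increasing on $[0,1]$.

Now let $\rho\not\equiv1$ be a solution, and put $T=\inf\{t:\rho(t)<1\}$. By Lemma 2.2(ii) we may shift time so that $T=0$. Then $q(t)>0$ for $t>0$, and (2.2) gives $\rho<1$ on $(0,t_1]$. Comparison with the delayed solution $\rho_\varepsilon$ yields

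$$\rho(t)<\rho_0((t-\varepsilon)^+)\qquad\text{for all }t,\varepsilon>0.$$

Letting $\varepsilon\downarrow0$ gives $\rho\le\rho_0$, and hence $\rho=\rho_0$. This classifies the solutions. The same display, with $\rho=\rho_0$, shows that $\rho_0$ is strictly decreasing.

It follows that $R_t(\rho_0)$ decreases strictly from $1$. The inequality $L^2d(t)\ge2I(1-R_t(\rho_0))$ then gives the lower bound on $d$. Finally, for $\rho_0$, (2.2) reads $q'=(\mu+o(1))\sqrt q$, with $q>0$ on $(0,\infty)$. Thus $q(t)\sim\mu^2t^2/4$, and Lemma 2.2(iii) gives the asymptotic form of $d$. $\square$

## 3. Proof of Theorem 1.2

Let $\mathcal F_m$ be generated by the initial states and the random numbers of steps $0,\dots,m-1$. Write $\mathbb E_m$ and $\mathbb P_m$ for conditioning on $\mathcal F_m$. Fix an arbitrary horizon $S<\infty$, and take $n$ so large that $n\sigma^2$ and $n\tilde\sigma^2$ lie in $[l^2/2,2l^2]$. Constants do not depend on $n$ or $m$. Each run is stationary, so at every step its components are iid with density $f$.

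Let $r_m$ be the conditional correlation, given $\mathcal F_m$, of

$$\sum_{i\le n}V'(X_{m,i})Z_{m,i}\quad\text{and}\quad\sum_{i\le\tilde n}V'(\tilde X_{m,i})Z_{m,i}.$$

Set $r_m=0$ if either conditional variance vanishes.

**LEMMA 3.1.** *Let $g:\mathbb R^2\to\mathbb R$ be bounded, measurable and $\mathcal N_r$-almost everywhere continuous for every $r$. Then*

$$\max_{m\le nS}|\mathbb E_mg(\Delta_m,\tilde\Delta_m)-\mathcal N_{r_m}(g)|\to0\quad\text{in probability}.$$

PROOF. Put $e(x,z)=V(x+\sigma z)-V(x)-\sigma zV'(x)$, so that

$$\Delta_m=-\sigma\sum_iV'(X_{m,i})Z_{m,i}-\sum_ie(X_{m,i},Z_{m,i}).$$

The first term is conditionally normal. By a fourth moment bound, its conditional variance differs from $l^2I$ by more than a fixed amount with probability $O(n^{-2})$.

We have $|e|\le L\sigma^2z^2/2$ and $e/\sigma^2\to V''(x)z^2/2$. Hence $\sum_i e$ has conditional variance $O(1/n)$. By Hoeffding's inequality, its conditional mean differs from $l^2I/2$ by more than a fixed amount with exponentially small probability.

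The same statements hold for the second run, and a union bound makes them simultaneous in $m\le nS$. The two linear terms are conditionally jointly normal with correlation $r_m$. Compactness of $[-1,1]$ completes the proof. $\square$

Put $Y^i_m=(X_{m,i},\tilde X_{m,i})$ for $i\le n$. For $\varphi\in C_c^\infty(\mathbb R^2)$ and $\varrho\in[0,1]$, define $\delta^i_m=\varphi(Y^i_{m+1})-\varphi(Y^i_m)$ and

$$G_\varrho\varphi=\tfrac h2\{\varphi_{xx}+2\varrho\varphi_{xy}+\varphi_{yy}-V'(x)\varphi_x-V'(y)\varphi_y\}.$$

**LEMMA 3.2.** *The following hold uniformly for $k\le m\le nS$.*

(i) $\mathbb E|Y^1_m-Y^1_k|^4\le C((m-k)/n)^2$.

(ii) *$\mathbb E|n\mathbb E_m\delta^1_m-G_{\Psi(r_m)}\varphi(Y^1_m)|$ is bounded, and tends to $0$ for $m\notin\mathcal M_n$.*

(iii) *$n\mathbb E(\delta^1_m)^2\le C$ and $n\mathbb E|\mathbb E_m[\delta^1_m\delta^2_m]|\to0$.*

PROOF. Gaussian integration by parts gives

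$$\begin{aligned}\mathbb E_m[\sigma Z_{m,1}A_m]&=-\sigma^2\,\mathbb E_m[\alpha'(\Delta_m)V'(X_{m,1}+\sigma Z_{m,1})]\\&=-\sigma^2V'(X_{m,1})\,\mathbb E_m\alpha'(\Delta_m)+O(\sigma^3),\end{aligned} \tag{3.1}$$

and likewise for the second run. The drift of one step is therefore $O(1/n)$ in $L^4$, and its martingale part is $O(n^{-1/2})$ in $L^4$. Burkholder's inequality gives (i).

After averaging over the uniforms, each of $A_m$, $\tilde A_m$ and $A_m\tilde A_m$ becomes a bounded Lipschitz function $g$ of $(\Delta_m,\tilde\Delta_m)$. Deleting the summand $i=1$ from both arguments makes them independent of $Z_{m,1}$. Consequently

$$|\mathbb E_m[(Z_{m,1}^2-1)g]|+|\mathbb E_m[Z_{m,1}Z_{m,2}\,g]|\le\frac C{\sqrt n}\big(1+|V'(X_{m,1})|+|V'(\tilde X_{m,1})|\big). \tag{3.2}$$

Expand $\delta^1_m$ to second order, with remainder $O(n^{-3/2})$ in $L^1$, and apply (3.1) and (3.2). By Lemma 3.1, up to errors tending to zero in $L^1$,

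$$\mathbb E_m\alpha'(\Delta_m)=\mathbb E_m\alpha'(\tilde\Delta_m)=a/2,\qquad \mathbb E_mA_m=\mathbb E_m\tilde A_m=a,\qquad \mathbb E_m[A_m\tilde A_m]=a\Psi(r_m), \tag{3.3}$$

the last for $m\notin\mathcal M_n$. This proves (ii). A first-order expansion and (3.2) prove (iii). $\square$

These estimates will show that every limit solves (1.3). The next result selects the solution. Its proof uses the fact that the components interact only through the decisions. Over a short time there are few enough decision sequences to treat them all by a union bound.

**PROPOSITION 3.3.** *There are $t_0>0$ and $C<\infty$ such that, for $0<t\le t_0$ and $0<\delta\le1$,*

$$\limsup_{n\to\infty}\mathbb P\{\tau\le nS,\ N_{\tau+[nt]}\le\delta n\}\le C\sqrt\delta/t.$$

PROOF. *Step 1: many components lie where $V$ is convex.* Since $\mathbb E_fV''>0$, there are $x_*\in\mathbb R$ and $b,\kappa>0$ such that $V''\ge\kappa$ on $[x_*-3b,x_*+3b]$. Define $\beta>0$ by $3\beta=\mathbb P_f(|X-x_*|\le b/2)$. Call $i\le n$ *central at step $j$* if both $X_{j,i}$ and $\tilde X_{j,i}$ are within $b$ of $x_*$.

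By Hoeffding's inequality, with probability tending to one, every step $j\le nS$ has at least $2\beta n$ indices with $|X_{j,i}-x_*|\le b/2$. For $j\le\tau$,

$$\tilde X_{j,i}-X_{j,i}=\tilde X_{0,i}-X_{0,i}+(\tilde\sigma/\sigma-1)(X_{j,i}-X_{0,i}). \tag{3.4}$$

Such an index is therefore central unless

$$|\tilde X_{0,i}-X_{0,i}|+|\tilde\sigma/\sigma-1|\,(|x_*|+b+|X_{0,i}|)>b/2.$$

This condition does not involve $j$, and its probability tends to zero. So, outside an event of vanishing probability, at least $\beta n$ indices are central at step $\tau$ whenever $\tau\le nS$.

*Step 2: disagreements separate the gradients.* Choose $t_0\in(0,1]$ with $2l^2t_0\le b^2/4$ and $t_0\log4<\beta/200$. Fix integers $j\le nS$ and $1\le u\le nt_0$. Fix also deterministic decisions $a_k,\tilde a_k\in\{0,1\}$, $j\le k<j+u$, which disagree $N\ge1$ times. Put

$$x_i=X_{j,i}+\sigma\sum_ka_kZ_{k,i},\qquad \tilde x_i=\tilde X_{j,i}+\tilde\sigma\sum_k\tilde a_kZ_{k,i},\qquad w_i=\tilde\sigma V'(\tilde x_i)-\sigma V'(x_i).$$

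Given $\mathcal F_j$, the $w_i$ are independent.

Suppose that $N'\ge N/2$ of the disagreements have $\tilde a_k=1$; the other case is symmetric. Then

$$\tilde x_i=\tilde X_{j,i}+\tilde\sigma\zeta_0+\tilde\sigma\sqrt{N'}\,\zeta,$$

where $\zeta_0$ is the sum of $Z_{k,i}$ over the common acceptances, and $\zeta$ is standard normal and independent of $(\mathcal F_j,\zeta_0,x_i)$. The choice of $t_0$ gives $\mathbb P(|\tilde\sigma\zeta_0|\le b)\ge3/4$ and $2\tilde\sigma\sqrt{N'}\le b$.

Suppose that $i$ is central at step $j$ and $|\tilde\sigma\zeta_0|\le b$. Then $w_i$ increases in $\zeta\in[-2,2]$ with slope at least $\kappa\tilde\sigma^2\sqrt{N'}\ge c_1\sqrt N/n$, where $c_1=\kappa l^2/4$. According to the sign of $w_i$ at $\zeta=0$, we have $|w_i|\ge c_1\sqrt N/n$ throughout either $[1,2]$ or $[-2,-1]$. Thus, for central $i$,

$$\mathbb P_j\big(|w_i|\ge c_1\sqrt N/n\big)\ge\tfrac34(\Phi(2)-\Phi(1))>\tfrac1{10}.$$

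If there are at least $\beta n$ central indices, then at least $\beta n/20$ indices satisfy $|w_i|\ge c_1\sqrt N/n$, except with conditional probability at most $e^{-\beta n/200}$.

There are $O(n^24^{nt_0})$ choices of $j$, $u$ and the decisions. With probability tending to one, the preceding implication holds for all of them. We may therefore apply it to $j=\tau$ and the decisions actually taken. Define

$$W_m=\Big\{\,|\tilde\sigma V'(\tilde X_{m,i})-\sigma V'(X_{m,i})|\ge c_1\sqrt{N_m}/n\ \text{ for at least }\beta n/20\text{ indices }i\le n\Big\}.$$

Then $W_m\in\mathcal F_m$. Outside an event of vanishing probability, if $\tau\le nS$ then $W_m$ holds for all $\tau<m\le\tau+nt_0$.

*Step 3: separated gradients cause disagreements.* Define $p_0>0$ by $3p_0=\mathbb P(-2\le\Delta\le-1)$, and let

$$H_m=\{\mathbb P_m(-2\le\Delta_m\le-1)\ge2p_0\}.$$

By Lemma 3.1, with probability tending to one, $H_m$ holds for all $m\le n(S+1)$.

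Whether or not the uniform is shared, the conditional probability of a disagreement is at least $\mathbb E_m|\alpha(\Delta_m)-\alpha(\tilde\Delta_m)|$. The function $\alpha$ is nondecreasing, and $\alpha'\ge e^{-3}$ on $[-3,0)$. Hence, on $H_m$ and for $0<v\le1$,

$$\mathbb P_m(|\Delta_m-\tilde\Delta_m|\le v)\le p_0\quad\Longrightarrow\quad\mathbb P_m(A_m\ne\tilde A_m)\ge e^{-3}p_0v. \tag{3.5}$$

Write $Q(X;u)=\sup_x\mathbb P(x\le X\le x+u)$. The Kolmogorov–Rogozin inequality [Rogozin (1961)] states that, for independent real variables $X_i$ and $0<u\le u'$,

$$Q\Big(\sum_iX_i;u'\Big)\le C_0\,\frac{u'}u\Big(\sum_i(1-Q(X_i;u))\Big)^{-1/2},$$

where $C_0$ is an absolute constant.

Work conditionally on $\mathcal F_m$, on the event $W_m\cap H_m\cap\{1\le N_m\le n\}$. The difference $\Delta_m-\tilde\Delta_m$ is a sum of independent terms $\psi_i(Z_{m,i})$, $i\le\tilde n$. For $i\le n$,

$$\psi_i'(0)=\tilde\sigma V'(\tilde X_{m,i})-\sigma V'(X_{m,i}),\qquad|\psi_i''|\le4Ll^2/n.$$

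Put $z_0=c_1/(8Ll^2)$ and $u=c_1z_0\sqrt{N_m}/(4n)$. For each index counted in $W_m$, the derivative $\psi_i'$ has constant sign on $[-z_0,z_0]$ and modulus at least $c_1\sqrt{N_m}/(2n)$. The images of $[-z_0,-z_0/2]$ and $[z_0/2,z_0]$ under $\psi_i$ are thus at least $2u$ apart. It follows that

$$1-Q(\psi_i(Z_{m,i});u)\ge\Phi(z_0)-\Phi(z_0/2).$$

Take $u'=2\eta\sqrt{N_m/n}$, which exceeds $u$ for fixed $\eta>0$ and large $n$. We obtain

$$\mathbb P_m\big(|\Delta_m-\tilde\Delta_m|\le\eta\sqrt{N_m/n}\big)\le C\eta.$$

Choose $\eta\le1$ with $C\eta\le p_0$. By (3.5), there is $c_2>0$ such that

$$\mathbb P_m(A_m\ne\tilde A_m)\ge c_2\sqrt{N_m/n}\qquad\text{on }W_m\cap H_m\cap\{1\le N_m\le n\}. \tag{3.6}$$

*Step 4: counting.* Let $\Omega_m=W_m\cap H_m\cap\{1\le N_m\le\delta n\}$. For each $k$, at most one step has both $N_m=k$ and a disagreement. Hence (3.6) gives

$$\mathbb E\sum_m\mathbf 1_{\Omega_m}\le\frac1{c_2}\,\mathbb E\sum_m\mathbf 1_{\Omega_m}\mathbf 1_{\{A_m\ne\tilde A_m\}}\sqrt{\frac n{N_m}}\le\frac1{c_2}\sum_{1\le k\le\delta n}\sqrt{\frac nk}\le\frac{2n\sqrt\delta}{c_2}.$$

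On the event in the proposition, apart from a set of vanishing probability, $\Omega_m$ holds for $[nt]$ consecutive steps. Markov's inequality completes the proof. $\square$

PROOF OF THEOREM 1.2. Let $y^i$ be the linear interpolation of $m/n\mapsto Y^i_m$. Put $\Lambda_n=n^{-1}\sum_{i\le n}\delta_{y^i}$, a random probability measure on $C([0,\infty),\mathbb R^2)$. By Lemma 3.2(i), the mean measures of the $\Lambda_n$ are tight, and hence so are the $\Lambda_n$. Also $|K^n_t-K^n_s|\le|t-s|+1/n$.

Take a subsequence along which $(T_n,K^n,\Lambda_n)\Rightarrow(T,K,\Lambda)$. By (T2), stationarity and the law of large numbers, $\Lambda$ almost surely starts on the diagonal and has both marginals equal to $f$ at all times. Define

$$\rho_\Lambda(u)=\Psi\left(\frac1I\int V'(U_u)V'(\tilde U_u)\,d\Lambda\right),$$

where $(U,\tilde U)$ is the coordinate process.

Fix $s<t$, $\varphi\in C_c^\infty(\mathbb R^2)$ and a bounded continuous function $F$ of the path up to time $s$. The variable

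$$\sum_{m=\lceil ns\rceil}^{\lceil nt\rceil-1}\frac1n\sum_{i\le n}F(y^i)(\delta^i_m-\mathbb E_m\delta^i_m)$$

is a sum of martingale differences. By exchangeability, its second moment is at most

$$\|F\|_\infty^2\sum_m\Big(\frac1n\mathbb E(\delta^1_m)^2+\mathbb E\big|\mathbb E_m[\delta^1_m\delta^2_m]\big|\Big),$$

which tends to zero by Lemma 3.2(iii). By Lemma 3.2(ii) and $|\mathcal M_n|=o(n)$, we may replace $\mathbb E_m\delta^i_m$ by $n^{-1}G_{\Psi(r_m)}\varphi(Y^i_m)$ at a cost tending to zero in $L^1$.

The difference between $r_m$ and $(nI)^{-1}\sum_{i\le n}V'(X_{m,i})V'(\tilde X_{m,i})$ tends to zero in probability, uniformly in $m$. Truncating $V'$ at a high level changes this average by a uniformly small amount in $L^1$, since both marginals are $f$. We may therefore pass to the limit, obtaining

$$\int F(y)\left\{\varphi(y_t)-\varphi(y_s)-\int_s^tG_{\rho_\Lambda(u)}\varphi(y_u)\,du\right\}\Lambda(dy)=0\quad\text{almost surely}.$$

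A countable determining family of $(s,t,\varphi,F)$ shows that $\Lambda$ almost surely solves the martingale problem for (1.2) with $\rho=\rho_\Lambda$. For a given $\rho$ this problem has a unique solution, because the brackets are deterministic and the drift is Lipschitz. Thus $\Lambda=\mathbb P_{\rho_\Lambda}$, so $\rho_\Lambda$ solves (1.3). By Theorem 1.1, $\rho_\Lambda=\rho_{T'}$ for some random $T'\in[0,\infty]$.

The martingale part of $K^n_t$ has variance $O(1/n)$. Hence (3.3) gives

$$K_t=2a\int_0^t(1-\rho_{T'}(u))\,du,$$

and $K_t>0$ exactly when $t>T'$. Since $K^n$ vanishes up to $T_n$, we have $T'\ge T$. Proposition 3.3 and the portmanteau theorem give

$$\mathbb P(T<S,\ K_{T+t}<\delta)\le C\sqrt\delta/t,\qquad 0<t\le t_0.$$

Let $\delta\downarrow0$, then $t\downarrow0$, then $S\uparrow\infty$. This shows that $T'\le T$ almost surely. So $T'=T$, which determines the limit law of $(T_n,K^n,\Lambda_n)$.

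Finally, the decisions are unchanged when the first $n$ components are permuted. For bounded continuous $F_1$ and $F_2$, therefore,

$$\mathbb E[F_1(T_n,K^n)F_2(y^1)]=\mathbb E[F_1(T_n,K^n)\Lambda_n(F_2)]\to\mathbb E[F_1(T,K)\,\mathbb E_{\rho_T}F_2].$$

The difference between $y^1$ and $(U^n,\tilde U^n)$ tends to zero in probability, uniformly on bounded intervals. $\square$

## 4. Proof of Theorem 1.3

(i) Put $\varepsilon=\tilde\sigma/\sigma-1$. If $\varepsilon=0$ the runs coincide, so suppose that $\varepsilon\ne0$. Take $m=m_n$ with $m/n\to t$, and write

$$D_i=X_{m,i}-X_{0,i},\qquad x_i^\theta=X_{m,i}+\theta D_i,\qquad\sigma_\theta=(1+\theta)\sigma,\qquad Z_i=Z_{m,i}.$$

Define

$$F(\theta)=\sum_{i\le n}\{V(x_i^\theta)-V(x_i^\theta+\sigma_\theta Z_i)\}.$$

Then $F(0)=\Delta_m$. By (3.4), $F(\varepsilon)=\tilde\Delta_m$ on $\{\tau\ge m\}$. On that event, the conditional probability that $\tau=m$ is

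$$p_m=\mathbb E_m|\alpha(F(\varepsilon))-\alpha(F(0))|.$$

Differentiation and Taylor's theorem give

$$-F'(\theta)=\sum_i\big[\sigma V'(x_i^\theta)+\sigma_\theta D_iV''(x_i^\theta)\big]Z_i+\sum_i\big[\sigma\sigma_\theta V''(z_i)+\tfrac12\sigma_\theta^2D_iV'''(z_i')\big]Z_i^2,$$

where $z_i$ and $z_i'$ are within $\sigma_\theta|Z_i|$ of $x_i^\theta$.

By Lemma 3.2(i), $\mathbb ED_1^4$ is bounded. Since $V''$ and $V'''$ are bounded and continuous, the following replacements have errors tending to zero, uniformly for $|\theta|\le|\varepsilon|$. In the first sum we set $\theta=0$, with error controlled in $L^2$ by orthogonality. In the second we set $\theta=0$ and $z_i=z_i'=X_{m,i}$, with error controlled in $L^1$. We then replace $Z_i^2$ by $1$, with an error of variance $O(1/n)$.

In Section 3, the first marginal of every limit $\Lambda$ was the law of $U$. So the empirical law of $(X_{0,i},X_{m,i})$ converges in probability to the law of $(U_0,U_t)$. The fourth moment bounds give convergence of the averages needed here. Consequently $(F(\varepsilon)-F(0))/\varepsilon-\Gamma^n\to0$ in $L^1$, where

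$$\Gamma^n=-\sigma\sum_i\big[V'(X_{m,i})+D_iV''(X_{m,i})\big]Z_i+\mathbb E\Gamma_t.$$

The sequence $\Gamma^n$ is bounded in $L^2$. The conditional law of $(\Delta_m,\Gamma^n)$ converges weakly, in probability, to that of $(\Delta,\Gamma_t)$.

The function $\alpha$ is Lipschitz and is $C^1$ away from $0$, where $\Delta$ has no atom. It follows that $p_m/|\varepsilon|\to\lambda(t)$ in $L^1$. The sequence $m_n$ was arbitrary and $\lambda$ is continuous. Hence $s_m=\mathbb P(\tau\ge m)$ satisfies

$$s_{m+1}=(1-|\varepsilon|\lambda(m/n))\,s_m+o(|\varepsilon|),\qquad\text{uniformly for }m\le nS. \tag{4.1}$$

For finite $\gamma$, iteration of (4.1) gives the stated limit.

Next we bound $\lambda$ below. A normal variable with standard deviation $v>0$ lies in $[-p_0v,p_0v]$ with probability at most $p_0$. Restricting to $-2\le\Delta\le-1$ gives

$$\lambda(t)\ge2e^{-2}p_0^2\,l\,(\mathbb Eg_t^2)^{1/2}.$$

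The continuous function $V'(y)+(y-x)V''(y)$ is not identically zero. For $t>0$, the pair $(U_0,U_t)$ has a positive density, so $\mathbb Eg_t^2>0$. Also $\mathbb Eg_0^2=I$. As $t\to\infty$, ergodicity of the diffusion gives $(U_0,U_t)\Rightarrow f\otimes f$, so $\liminf\mathbb Eg_t^2>0$ by Fatou's lemma. Thus $\lambda_*=\inf_t\lambda(t)>0$.

When $|\gamma|=\infty$, (4.1) now gives $s_{[nt]}\le\exp(-\lambda_*|\varepsilon|[nt])+o(1)\to0$.

(ii) Fix $\eta>0$ and let $\Omega_m'=H_m\cap\{|V'(\tilde X_{m,\tilde n})|\ge\eta\}$. Given $\mathcal F_m$, the summand of $\Delta_m-\tilde\Delta_m$ with index $\tilde n$ is independent of the others. It equals

$$\tilde\sigma V'(\tilde X_{m,\tilde n})Z_{m,\tilde n}+O(Z_{m,\tilde n}^2/n).$$

Hence $\mathbb P_m(|\Delta_m-\tilde\Delta_m|\le n^{-2/3})\to0$, uniformly on $\Omega'_m$. By (3.5), for large $n$,

$$\mathbb P(\tau=m)\ge e^{-3}p_0\,n^{-2/3}\,\mathbb P(\{\tau\ge m\}\cap\Omega'_m).$$

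Summing over $m<[nt]$ and using stationarity gives

$$\mathbb P(\tau\ge[nt])\le\frac{Cn^{2/3}}{[nt]}+\mathbb P_f(|V'|<\eta)+o(1).$$

Let $n\to\infty$ and then $\eta\downarrow0$.

(iii) The runs coincide up to step $[ns]$. Their decisions at that step differ with probability tending to $2\mathbb E[\alpha(\Delta)(1-\alpha(\Delta))]$. If the decisions agree, the runs coincide forever. Thus $T=s$ with this probability, and $T=\infty$ otherwise. Theorem 1.2 gives the limit law of $U^n_t-\tilde U^n_t$, and Lemma 3.2(i) gives convergence of its second moment. $\square$

## 5. Extensions

The expansions of Section 2 give $\rho_0$ a probabilistic meaning. By (2.1), there is a finite point process $\Xi_t$ on $(0,t)$ such that

$$R_t(\rho)=\mathbb E\prod_{x\in\Xi_t}\rho(t-x).$$

By Lemma 2.2(ii), these processes are consistent under restriction. They therefore come from a single point process $\Xi$ on $(0,\infty)$, with finitely many points in each bounded interval.

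Consider a population descended from one individual born at time $0$. Each individual receives $k$ independent copies of $\Xi$ with probability $b_k$, where $b_k$ is as in Lemma 2.1. It gives birth at the ages listed in these copies.

**PROPOSITION 5.1.** *Under* (A), *$\rho_0(t)$ is the probability that only finitely many individuals are born by time $t$.*

PROOF. The quantity $\mathcal T\rho(t)=\sum_kb_kR_t(\rho)^k$ is the expected product of $\rho(t-x)$ over the ancestor's reproduction ages $x<t$. By induction, $\mathcal T^k0(t)$ is the probability that no member of generation $k$ is born by time $t$. Each individual has finitely many children by that time. These events therefore increase to the event in the statement, while $\mathcal T^k0\uparrow\rho_0$. $\square$

The link between explosion and nonuniqueness for branching equations is classical [see Grey (1974)]. Liang and Tran-Bach (2022) interpret Mehler coefficients as an offspring law in another setting. We end with two remarks.

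1. For the standard normal density, $r(t)=R_t(\rho_0)$ equals $\mathbb E[U_t\tilde U_t]$, and Itô's formula gives $r'=h(\Psi(r)-r)$. This is the stationary case of the equation considered by Papp and Sherlock (2025). The solution selected by Theorem 1.2 is given by
$$ht=\int_{r(t)}^1\frac{du}{u-\Psi(u)}.$$
The integral converges because of the square root in Lemma 2.1, which comes from the discontinuity of the decision in (1.1).

2. The results concern the usual implementation (1.1), and not every way of simulating the same transition kernel. Papp and Sherlock construct other couplings which synchronize the decisions much better. We have not treated dependent targets or nonstationary starts. For these, both the independence used in Proposition 3.3 and the time invariance used in Theorem 1.1 would need to be reconsidered.
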